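\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[textwidth=14cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\row}{\operatorname{row}}

\title{An Uncertainty Principle for Multi-Rank\\ under Two Unitary Transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:}
The multi-rank of an $n_1\times n_2\times n_3$ tensor depends on the unitary transformation applied to its tubes, and a good choice can make it small. We ask whether two unrelated transformations can both be good for the same tensor. Let $g$ be the largest tubal rank that the tensor has under any transformation. We prove that for almost every pair of unitary or real orthogonal transformations, and simultaneously for all tensors with arbitrary $n_1,n_2$, the entries of the two multi-ranks add up to at least $c_0n_3g$, where $c_0>0$ is an absolute constant. Moreover, if the average entry of one multi-rank is $o(g)$, then all but $o(n_3)$ entries of the other are at least $(1/2-o(1))g$. The constant $1/2$ is optimal. For an arbitrary pair we prove a sharp product inequality, which extends that of Donoho and Stark from supports to ranks.

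\vspace{2mm}\noindent\textbf{Keywords:} transformed multi-rank, uncertainty principle, noncommutative rank, expander codes

\vspace{2mm}\noindent\textbf{AMS Subject Classifications:} 15A69, 15A03, 94B05

\section{Introduction}

Many methods for compressing or completing a tensor $\Z\in\C^{n_1\times n_2\times n_3}$ apply a unitary matrix $\Phi$ to its tubes and then treat the frontal slices as low-rank matrices. Kilmer and Martin \cite{KM} introduced this approach for the discrete Fourier transform (DFT), and Kernfeld et al.\ \cite{KKA} extended it to other transformations. The ranks $r^\Phi_1,\dots,r^\Phi_{n_3}$ of the transformed slices form the multi-rank, and the largest of them is the tubal rank. Zhang and Aeron \cite{ZA} expressed the sample size for tensor completion through the tubal rank. Song, Ng and Zhang \cite{SNZ} expressed it through the sum
\[
R_\Phi(\Z)=r^\Phi_1+\dots+r^\Phi_{n_3}.
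\]
They proposed choosing $\Phi$ to make this sum small, and compared the multi-ranks of the same data under Fourier, cosine and data-dependent transformations.

That comparison raises a question which, to our knowledge, has not been studied: \emph{can two unrelated transformations both give a low multi-rank to the same tensor?} Some tensors have low multi-rank under every transformation, for instance those whose slices have a common column space of small dimension. The benefit of a transformation should therefore be measured against
\[
g(\Z)=\max_{\Theta\ \mathrm{unitary}}\ \max_k\ r_k^\Theta .
\]
We always have $g\le R_\Phi\le n_3g$, and $\Phi$ is useful when $R_\Phi$ is far below $n_3g$. For a fixed tensor, almost every $\Psi$ gives $R_\Psi=n_3g$. In our question, however, the pair $(\Phi,\Psi)$ is fixed first. The tensor may be designed for the pair, and its slices may be arbitrarily large.

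When $n_1=n_2=1$, the number $R_\Phi$ counts nonzero coefficients, and the question is answered by the discrete uncertainty principles. Donoho and Stark \cite{DS} proved $R_\Phi R_\Psi\ge n_3$ for the identity and the DFT. Elad and Bruckstein \cite{EB} proved $R_\Phi R_\Psi\ge\mu^{-2}$ for any pair, where $\mu$ is the largest modulus of an entry of $\Psi\Phi^*$. Tao \cite{Tao} obtained $R_\Phi+R_\Psi\ge n_3+1$ for the identity and the DFT of prime order. This additive bound holds whenever all minors of $\Psi\Phi^*$ are nonzero, and hence for almost every pair. Such inequalities underlie the separation of signals that are sparse in different bases \cite{DH}. Applied to the tubes of a tensor, they count nonzero slices and give no information on their ranks.

Several other results are related. Meshulam \cite{Mes} proved an uncertainty principle involving the ranks of the Fourier coefficients of a scalar function on a finite group; see also \cite{WW}. Berta et al.\ \cite{Berta} proved entropic uncertainty relations for tripartite quantum states. Heintz and Schnorr \cite{HS} showed that generic points detect every nonzero member of a family of polynomials, but their number of points grows with the number of parameters, which here depends on $n_1$ and $n_2$. Fourth-moment arguments give estimates independent of $n_1,n_2$ from order $n_3^2$ linear combinations of the slices, as in Pisier's result for nuclear norms \cite{Pis}. Two transformations supply only $2n_3$ combinations. Table~\ref{tab} compares the scalar principles with those proved here.

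\begin{table}[h]
\small\centering
\caption{Uncertainty principles for a nonzero tensor.}\label{tab}
\medskip
\begin{tabular}{|c|c|c|c|}\hline
Pair $(\Phi,\Psi)$ & Slice size & Inequality & Source\\\hline
Identity and DFT & $1\times1$ & $R_\Phi R_\Psi\ge n_3$ & \cite{DS}\\\hline
Every pair & $1\times1$ & $R_\Phi R_\Psi\ge\mu^{-2}$ & \cite{EB}\\\hline
Identity and DFT, $n_3$ prime & $1\times1$ & $R_\Phi+R_\Psi\ge n_3+1$ & \cite{Tao}\\\hline
Every pair & arbitrary & $R_\Phi R_\Psi\ge\mu^{-2}g^2$ & Theorem~\ref{thm:product}\\\hline
Almost every pair & arbitrary & $R_\Phi+R_\Psi\ge c_0n_3g$ & Corollary~\ref{cor:sum}\\\hline
\end{tabular}
\end{table}

We show that the answer is negative for almost every pair. If $R_\Phi=o(n_3g)$, then $R_\Psi\ge(1/2-o(1))n_3g$. Thus the second transformation can asymptotically save at most a factor of two over the worst choice, and for suitable tensors it does save that factor. Nonvanishing of minors is not enough for this conclusion. The proof constructs linear codes with linear distance in a sense suited to matrix-valued codewords, and passes from one such code to almost all transformations.

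Section~\ref{sec:prelim} collects definitions and facts on spaces of matrices. Section~\ref{sec:main} states the results and derives them from three lemmas. Section~\ref{sec:examples} gives examples that show their sharpness, and Section~\ref{sec:conclusion} concludes. The three lemmas are proved in the appendices.

\section{Transformed Multi-Rank and Covers}\label{sec:prelim}

We write $A^*$ for the conjugate transpose, $\|A\|_F$ for the Frobenius norm and $\|A\|_{\rm tr}$ for the nuclear norm. The column and row spaces of $A$ are $\col A$ and $\row A$. The frontal slices of $\Z$ are $\Z^{(k)}$, and its mode-1 and mode-2 unfoldings are $\Z_{(1)}$ and $\Z_{(2)}$. In proofs we put $N=n_3$.

\begin{definition}[\cite{KKA,SNZ}]
For a unitary $\Phi\in\C^{n_3\times n_3}$, the tensor $\Phi[\Z]$ has frontal slices $\sum_k\Phi_{tk}\Z^{(k)}$, $t=1,\dots,n_3$. Their ranks $r_t^\Phi=r_t^\Phi(\Z)$ form the transformed multi-rank of $\Z$.
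\end{definition}

It is convenient to work with tuples $X=(X_1,\dots,X_N)$ of matrices, viewed as elements of $E\otimes F$ for finite-dimensional complex spaces $E,F$. A matrix $H$ with $N$ columns acts by $(HX)_k=\sum_tH_{kt}X_t$. We put
\[
w(X)=\sum_t\rank X_t,\qquad g(X)=\max_{a\in\C^N}\rank\sum_ta_tX_t .
\]
If $X$ consists of the slices of $\Phi[\Z]$ and $G=\Psi\Phi^*$, then
\[
R_\Phi(\Z)=w(X),\qquad R_\Psi(\Z)=w(GX),\qquad g(\Z)=g(X).
\]

\begin{definition}
For subspaces $U\subseteq E$ and $V\subseteq F$, let $X/(U,V)$ be the image of $X$ in $(E/U)\otimes(F/V)$. The pair $(U,V)$ is a cover of $X$ if this image is zero, that is, if every $X_t$ lies in $U\otimes F+E\otimes V$. The least value of $\dim U+\dim V$ over all covers is denoted by $\rho(X)$, and a cover attaining it is called minimum.
\end{definition}

The number $\rho(X)$ is the noncommutative rank \cite{FR}. It depends only on the span of the $X_t$, and it is subadditive when tuples are concatenated. The next two lemmas are known, and we include their short proofs. The bound $\rho\le2g$ goes back to Flanders \cite{Fla}.

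\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] $g(X)\le\rho(X)\le2g(X)$ and $\rho(X)\le w(X)$.
\item[(ii)] $\rho(X)\le\dim U+\dim V+\rho(X/(U,V))$ for all $U,V$.
\item[(iii)] If $(U,V)$ covers a matrix $A$, then $\rank A\le\dim(U\cap\col A)+\dim(V\cap\row A)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Passing to $E/U$ lowers the rank of $A$ by $\dim(U\cap\col A)$. Passing then to $F/V$ lowers it by at most $\dim(V\cap\row A)$. This gives (iii) and $g\le\rho$. The preimage of a cover is a cover, which gives (ii). The cover $(\sum_t\col X_t,0)$ gives $\rho\le w$. Finally, choose bases in which the span contains $A=\operatorname{diag}(I_g,0)$. If some $X_t$ had a nonzero entry $b$ outside the first $g$ rows and columns, then a minor of order $g+1$ of $A+zX_t$ would be $bz+O(z^2)$. This is impossible, so $\rho\le2g$.
\end{proof}

A tuple of $n\times n$ matrices is \emph{balanced} if $\sum_tX_tX_t^*=\sum_tX_t^*X_t=I$. The following is a form of operator scaling \cite{Gur,KN}.

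\begin{lemma}\label{lem:balance}
If $g(X)=n\ge1$, there is a balanced tuple $X'$ of $n\times n$ matrices such that $\rank\sum_ta_tX'_t\le\rank\sum_ta_tX_t$ for every $a$. Every balanced tuple of $n\times n$ matrices has $\rho=n$.
\end{lemma}

\begin{proof}
Pass to $n\times n$ submatrices for which the polynomial $\det\sum_ta_tX_t$ is nonzero. In the closure of $\{(AX_tB)_t:\det A=\det B=1\}$ choose a tuple $X'$ of least Frobenius norm. It satisfies the rank bounds, and it is nonzero because it has the same determinant polynomial. Differentiating its norm along $e^{sA}X'$ and $X'e^{sA}$, with $A$ Hermitian and traceless, shows that both sums in the definition are scalar matrices. Their traces agree, so a multiple of $X'$ is balanced.

A cover of a balanced tuple $X$ gives orthogonal projections $P,Q$, of ranks $\dim U$ and $\dim V$, with $(I-P)X_t(I-Q)=0$. Then
\[
n-\dim V=\sum_t\|X_t(I-Q)\|_F^2\le\sum_t\|PX_t\|_F^2=\dim U.\qedhere
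\]
\end{proof}

\section{Main Results}\label{sec:main}

The relation between the two multi-ranks depends only on $G=\Psi\Phi^*$. The phrase ``almost every pair'' refers to the Haar measure of $G$, either on the unitary group $U(n_3)$ or on the real orthogonal group $O(n_3)$. Our statements hold in both senses. In particular, either transformation can be prescribed and the other drawn at random.

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1/2)$ there is a constant $C_\delta$ with the following property. For every $n_3$ and almost every pair $(\Phi,\Psi)$, for all $n_1,n_2$ and all $\Z\in\C^{n_1\times n_2\times n_3}$, the inequality
\begin{equation}\label{eq:main}
r_k^\Psi(\Z)\ \ge\ \Big(\frac12-\delta\Big)g(\Z)-C_\delta\frac{R_\Phi(\Z)}{n_3}
\end{equation}
fails for fewer than $\delta n_3$ indices $k$.
\end{theorem}

Proposition~\ref{prop:half} shows that $1/2$ cannot be increased. The theorem also describes the tensors that have low multi-rank under both transformations.

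\begin{corollary}\label{cor:sum}
There is an absolute constant $c_0>0$ such that, for almost every pair and all $\Z$,
\[
c_0n_3g(\Z)\le R_\Phi(\Z)+R_\Psi(\Z)\le2n_3g(\Z).
\]
Moreover, $\Z=\mathcal A+\mathcal B$ for tensors that satisfy
\[
\rank\mathcal A_{(1)}+\rank\mathcal B_{(2)}\le\frac{2\,(R_\Phi(\Z)+R_\Psi(\Z))}{c_0n_3}.
\]
\end{corollary}

\begin{proof}
Summing \eqref{eq:main} with $\delta=1/4$ gives $R_\Psi+C_{1/4}R_\Phi\ge\frac3{16}n_3g$. The upper bound holds because no slice has rank above $g$. A minimum cover gives the decomposition, since $\rho\le2g$.
\end{proof}

Conversely, $\mathcal A+\mathcal B$ has tubal rank at most $\rank\mathcal A_{(1)}+\rank\mathcal B_{(2)}$ under every transformation. Up to a constant factor, these sums are therefore the only tensors of low multi-rank under both $\Phi$ and $\Psi$.

\begin{remark}\upshape
Applying these results to differences gives two uniqueness statements. First, suppose that a tensor is the sum of two tensors of tubal rank at most $r$, one under $\Phi$ and one under $\Psi$. For almost every pair, the summands are determined up to a tensor with $g\le4r/c_0$. Second, take $\Psi=I$ and $\delta\le1/4$. For almost every $\Phi$, two tensors of tubal rank at most $r$ that agree on at least $\delta n_3$ frontal slices differ by a tensor with $g\le8C_\delta r$.
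\end{remark}

For an arbitrary pair, the scalar product inequality extends with the factor $g^2$.

\begin{theorem}\label{thm:product}
Let $\Phi,\Psi$ be unitary and $\mu=\max_{k,t}|(\Psi\Phi^*)_{kt}|$. Every tensor satisfies
\[
R_\Phi(\Z)\,R_\Psi(\Z)\ge\mu^{-2}g(\Z)^2.
\]
\end{theorem}

After balancing, this can also be deduced from the entropic relation in \cite{Berta}; we give a direct proof below. Since $\mu\ge n_3^{-1/2}$, it yields at best $R_\Phi+R_\Psi\ge2\sqrt{n_3}\,g$. Corollary~\ref{cor:sum} replaces $\sqrt{n_3}$ by the largest possible order $n_3$. To obtain this order we use the following notion.

\begin{definition}
A matrix $H$ has rank distance $\Delta$ if $w(X)\ge\Delta\rho(X)$ for every tuple $X$, of matrices of any size, with $HX=0$.
\end{definition}

For $1\times1$ matrices this says that the code $\ker H$ has Hamming distance at least $\Delta$.

\begin{lemma}\label{lem:short}
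For every $\eta>0$ there are an integer $d\ge3$ and a matrix with $d$ columns, at most $\eta d$ rows and rank distance $9\sqrt d$.
\end{lemma}

\begin{lemma}\label{lem:linear}
For every $\eta>0$ there is $c(\eta)>0$ such that, for every $N$, some matrix with $N$ columns and at most $\eta N$ rows has rank distance $c(\eta)N$.
\end{lemma}

\begin{lemma}\label{lem:amplify}
For every $\delta\in(0,1/2)$ there is $K\ge1$ such that, for every $p\ge1$, there is an $m\times p$ matrix $H'$ with $1\le m\le Kp$ and
\[
\frac{w(H'Y)}m\ge\Big(\frac12-\delta\Big)\rho(Y)\qquad\text{for all tuples }Y.
\]
\end{lemma}

The lemmas are proved in this order in Appendices A, B and C. Lemma~\ref{lem:short} supplies a code of constant length whose distance is large enough for a spectral argument. That argument gives Lemma~\ref{lem:linear}, from which Lemma~\ref{lem:amplify} follows by distance amplification.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
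Since $g\le R_\Phi$, inequality \eqref{eq:main} is trivial when $N\le C_\delta$. We may therefore assume that $N$ is large in terms of $\delta$. Put $\kappa=1/2-\delta$.

\emph{Step 1: one matrix with the required property.}
Take $K$ from Lemma~\ref{lem:amplify} and put $\eta=\delta/K$. By Lemma~\ref{lem:linear} there is a $p\times N$ matrix $H$ with $1\le p\le\eta N$ and rank distance $cN$, where $c>0$ depends only on $\delta$. (Add a zero row if necessary.) Let $X$ be any tuple and let $(U,V)$ be a minimum cover of $HX$. Then $H$ annihilates $X/(U,V)$, so $\rho(X/(U,V))\le w(X)/(cN)$. By Lemma~\ref{lem:basic}(ii),
\[
\rho(HX)\ge\rho(X)-\frac{w(X)}{cN}.
\]
Let $\Gamma=H'H$, with $H'$ from Lemma~\ref{lem:amplify}. This matrix has $m\le\delta N$ rows, and
\begin{equation}\label{eq:special}
\frac{w(\Gamma X)}m\ge\kappa\rho(X)-\frac{w(X)}{cN}\qquad\text{for all }X.
\end{equation}

\emph{Step 2: the matrices that fail.}
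Consider integers $n\ge1$ and $r_1,\dots,r_N,s_1,\dots,s_m\ge0$ such that
\begin{equation}\label{eq:bad}
\frac1m\sum_ks_k<\kappa n-\frac1{cN}\sum_tr_t.
\end{equation}
Let $\mathcal S$ be the set of $L\in\C^{m\times N}$ for which some tuple $X$ of $n\times n$ matrices satisfies
\[
g(X)=n,\qquad\rank X_t\le r_t,\qquad\rank(LX)_k\le s_k\qquad\text{for all }t,k.
\]
By Chevalley's theorem $\mathcal S$ is constructible. Its Euclidean closure $\mathcal V$ therefore equals its Zariski closure. Thus $\mathcal V$ is an algebraic set, and it is invariant under multiplication by complex scalars.

We claim that $\Gamma\notin\mathcal V$. Otherwise there are $L_j\in\mathcal S$ with $L_j\to\Gamma$. By Lemma~\ref{lem:balance}, the rank bounds for $L_j$ hold for some balanced tuple. Balanced tuples form a compact set, and upper bounds on ranks pass to limits. Hence some balanced $X$ has $\rank X_t\le r_t$ and $\rank(\Gamma X)_k\le s_k$. Since $\rho(X)=n$, this contradicts \eqref{eq:special} and \eqref{eq:bad}.

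There are countably many such sets $\mathcal V$. Suppose that \eqref{eq:main}, with $C_\delta\ge1/c$, fails for at least $\delta N$ indices for some tensor. Choose $m$ of them, and restrict the slices to $n\times n$ submatrices that preserve $n=g(\Z)$. This shows that the corresponding $m$ rows of $G$ form a matrix in one of the sets $\mathcal V$. It remains to prove that, for a fixed $\mathcal V$ and a fixed choice of rows, this event has Haar measure zero.

\emph{Step 3: the unitary group.}
Since $\Gamma\notin\mathcal V$, a nonzero polynomial vanishes on $\mathcal V$. As a function of $G$, it is not identically zero on $U(N)$, because $U(N)$ is Zariski dense in $\C^{N\times N}$. It is real analytic on the connected manifold $U(N)$, so its zero set has measure zero. The theorem is now proved for $U(N)$, for all $\delta$ and $N$.

\emph{Step 4: the orthogonal group.}
We first show that in Step 1 we may require $HH^T=0$, after decreasing $c$. Put $N'=\lceil N/2\rceil$, $\delta'=\eta/4$ and $p'=\lceil\delta'N'\rceil$. For large $N$ we have $2p'\le\min\{\eta N,N'\}$. By Step 3, there is $Q\in U(N')$ such that both $Q$ and $\overline Q$ satisfy the theorem with parameter $\delta'$ and a constant $C'$ depending only on $\delta$. Let $A$ consist of the first $p'$ rows of $Q$, and $B$ of the next $p'$ rows of $\overline Q$. Then $AB^T=0$. If $AY=0$ or $BY=0$, then \eqref{eq:main} holds at some vanishing slice, and so
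\[
\rho(Y)\le2g(Y)\le8C'w(Y)/N'.
\]
The matrix
\[
H=\begin{pmatrix}A&\mathrm iA\\B&-\mathrm iB\end{pmatrix}
\]
satisfies $HH^T=0$. If it annihilates $X=(X',X'')$, then
\[
\rho(X)\le\rho(X'+\mathrm iX'')+\rho(X'-\mathrm iX'')\le16C'w(X)/N'.
\]
This is the required matrix when $N$ is even. When $N$ is odd, replace the rows of $H$ by a basis of the vectors in its row space that vanish in the last coordinate, and delete that coordinate. A solution $X$ of the new system extends to a solution of the old one by appending a linear combination of the $X_t$, whose rank is at most $\rho(X)$. The rank distance thus decreases by at most one, which is harmless for large $N$.

Carry out Steps 1 and 2 with this $H$, so that $\Gamma\Gamma^T=0$. Suppose that $m$ fixed rows of a Haar orthogonal matrix lie in $\mathcal V$ with positive probability. As $m<N$, these rows have the same law under $SO(N)$. By analyticity they lie in $\mathcal V$ for every matrix in $SO(N)$, and by Zariski density for every matrix in $SO(N,\C)$. By Witt's extension theorem, $\mathcal V$ then contains every complex $L$ with $LL^T=I$.

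Now let $L_0$ have rank $m$ and satisfy $L_0L_0^T=0$. There is a dual isotropic frame $L_1$, with $L_1L_1^T=0$ and $L_0L_1^T=I/2$. For $z\ne0$, the matrix $L=z^{-1}L_0+zL_1$ satisfies $LL^T=I$. Hence $zL\in\mathcal V$, and letting $z\to0$ gives $L_0\in\mathcal V$. Since $2m\le N$, the rows of $\Gamma$ lie in an isotropic subspace of dimension $m$. Thus $\Gamma$ is a limit of such matrices $L_0$, which contradicts $\Gamma\notin\mathcal V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
Let $n=g(\Z)\ge1$. By Lemma~\ref{lem:balance} it suffices to prove $n^2\le\mu^2w(X)w(Y)$ for a balanced tuple $X$ of $n\times n$ matrices and $Y=GX$. Since $G$ is unitary, $Y$ is also balanced. Let $P_t$ and $Q_k$ be the orthogonal projections onto $\col X_t$ and $\col Y_k^*$. Then
\[
n=\sum_k\|Y_k\|_F^2=\sum_{k,t}G_{kt}\tr(Y_k^*X_t)=\sum_{k,t}G_{kt}\tr\big((P_tY_k)^*X_tQ_k\big).
\]
By balance, $\sum_{k,t}\|P_tY_k\|_F^2=w(X)$ and $\sum_{k,t}\|X_tQ_k\|_F^2=w(Y)$. The Cauchy--Schwarz inequality completes the proof.
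\end{proof}

\section{Examples}\label{sec:examples}

\subsection{The constant one half}

For vectors, sparsity in one generic basis forces almost all coefficients in the other to be nonzero. This might suggest the constant $1$ in Theorem~\ref{thm:main}. For tensors, however, a factor of two can always be saved.

\begin{proposition}\label{prop:half}
For every $n_3\ge2$ and every unitary pair $(\Phi,\Psi)$ there is a nonzero tensor with
\[
R_\Phi(\Z)\le(\sqrt{2n_3}+1)\,g(\Z)\qquad\text{and}\qquad r_k^\Psi(\Z)\le g(\Z)/2\quad\text{for all }k.
\]
\end{proposition}

\begin{proof}
Let $j$ be the least positive integer with $j(j+1)/2>N$. Then $j\le\min\{N,\sqrt{2N}+1\}$. By counting dimensions, some nonzero quadratic form $q$ on $\C^j$ vanishes at the $N$ points $(G_{k1},\dots,G_{kj})$. Left multiplication in the Clifford algebra of $q$ gives a linear map $\gamma$ from $\C^j$ to the $2^j\times2^j$ matrices with $\gamma(a)^2=q(a)I$. Let the slices of $\Phi[\Z]$ be $X_t=\gamma(e_t)$ for $t\le j$, and zero for $t>j$. Since $q\ne0$, we have $g=2^j$ and $R_\Phi\le jg$. Every $(GX)_k$ has square zero, and hence has rank at most $g/2$.
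\end{proof}

Here $R_\Phi/(n_3g)\to0$. Hence \eqref{eq:main} cannot hold for all $n_3$ with a leading constant above $1/2$, even at a single index. Exceptional indices are also unavoidable. A nonzero vector with at most $j$ nonzero coefficients under $\Phi$ can have $j-1$ prescribed zero coefficients under $\Psi$, and $j$ may be a small multiple of $n_3$.

\subsection{The identity and the Fourier transform}

Let $n_3=ab$. Let $\Z^{(k)}=I_n$ when $a$ divides $k$, and $\Z^{(k)}=0$ otherwise. For the identity $\Phi$ and the DFT $\Psi$ we have $g=n$, $R_\Phi=bn$, $R_\Psi=an$ and $\mu^{-2}=ab$. Thus equality holds in Theorem~\ref{thm:product}.

\subsection{The Fourier and cosine transforms}

Let $n=\lceil N/2\rceil$ and number all indices from zero. Define $\Z\in\C^{n\times n\times N}$ by $\Z_{ijk}=1$ if $k=i+j$, and $\Z_{ijk}=0$ otherwise. Then $\sum_ka_k\Z^{(k)}$ is the Hankel matrix $(a_{i+j})$. The slice $\Z^{(n-1)}$ is invertible, so $g=n$.

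A geometric sequence $(a_k)$ gives a Hankel matrix of rank one. Each row of the DFT is such a sequence, and each row of the discrete cosine transform is a sum of two. Hence the tubal rank is $1$ under the first transform and at most $2$ under the second. For this pair, used in \cite{SNZ}, we get $R_\Phi+R_\Psi\le3N\le6g$. The lower bound in Corollary~\ref{cor:sum} fails by a factor of order $N$.

The same tensor shows that the optimal scalar principle does not imply ours. Put $\omega=e^{2\pi\mathrm i/N}$ and $\zeta=e^{\pi\mathrm i/N}$, and let $\Phi_{tk}=\omega^{tk}/\sqrt N$ and $\Psi_{lk}=(\zeta\omega^l)^k/\sqrt N$. Then
\[
G_{lt}=\frac{2\omega^t}{N(\omega^t-\zeta\omega^l)}
\]
is a Cauchy matrix with scaled columns, so all its minors are nonzero. Nevertheless $\Z$ has tubal rank one under both transformations.

\section{Concluding Remarks}\label{sec:conclusion}

For almost every pair of transformations, the two multi-ranks of a tensor determine its largest possible tubal rank up to an absolute constant, whatever the size of the slices. A large saving under one transformation leaves asymptotically at most a factor of two for the other.

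The constants obtained for $C_\delta$ are very large, and the best value of $c_0$ remains open. We do not know whether the identity and the DFT of prime order satisfy the bound in Corollary~\ref{cor:sum}. Our results concern exact ranks, and make no claim about the truncated multi-ranks used for the imaging data in \cite{SNZ}.

\section*{Appendix A. Proof of Lemma~\ref{lem:short}}
\setcounter{theorem}{0}\renewcommand{\thetheorem}{A.\arabic{theorem}}

We begin with three tools. For a finite family $(U_i)$ of subspaces of $E$ and a subspace $W\subseteq E$, put
\[
\nu(W)=\sum_i\dim(U_i\cap W).
\]
The family has \emph{density at most $\tau$} if $\nu(W)\le\tau\dim W$ for every $W$. To \emph{split the family at $\tau$} means to choose $W$ maximizing $\nu(W)-\tau\dim W$. This is one step of the Harder--Narasimhan filtration.

\begin{lemma}\label{lem:split}
Split $(U_i)$ at $\tau$, and let $\overline U_i$ be the image of $U_i$ in $E/W$. Then $\nu(W)\ge\tau\dim W$. The family $(\overline U_i)$ has total dimension $\nu(E)-\nu(W)$ and density at most $\tau$. For every set $B$ of indices,
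\begin{equation}\label{eq:split}
\dim\sum_{i\in B}U_i\ge\dim\sum_{i\in B}(U_i\cap W)+\dim\sum_{i\in B}\overline U_i.
\end{equation}
\end{lemma}

\begin{proof}
Comparison with the zero subspace gives the first claim. For $W'\supseteq W$,
\[
\sum_i\dim\big(\overline U_i\cap(W'/W)\big)=\nu(W')-\nu(W)\le\tau\dim(W'/W).
\]
Finally, \eqref{eq:split} follows from the rank--nullity theorem for the map $\sum_{i\in B}U_i\to E/W$.
\end{proof}

The second tool is a variant of the scaling theorems of Barthe \cite{Bar} and Forster \cite{For}.

\begin{lemma}\label{lem:scale}
If $(U_i)$ has density at most $\tau$ and $\tau'>\tau$, then $E$ has an inner product for which the orthogonal projections $P_i$ onto $U_i$ satisfy $\sum_iP_i\preceq\tau'I$.
\end{lemma}

\begin{proof}
Let $E=\C^n$, discard the zero subspaces, and let the columns of $B_i$ be an orthonormal basis of $U_i$. For $0\prec S\preceq I$ put
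\[
\varphi(S)=\sum_i\log\det(B_i^*SB_i)-\tau'\log\det S.
\]
Fix $A\succeq0$ with $\tr A=1$. The function $t\mapsto\varphi(e^{-tA})$ vanishes at zero. It is convex, since by the Cauchy--Binet formula each determinant is a positive combination of exponentials.

Let $W_s$ be the sum of the eigenspaces of $A$ with eigenvalue above $s$. Choose a basis $(u_j)$ of $U_i$ adapted to the flag $(U_i\cap W_s)_s$, and let $a_j=\sup\{s:u_j\in W_s\}$. As $t\to\infty$, the vectors $e^{ta_j/2}e^{-tA/2}u_j$ have linearly independent limits. Hence
\[
\log\det(B_i^*e^{-tA}B_i)=-t\sum_ja_j+O(1)=-t\int_0^\infty\dim(U_i\cap W_s)\,ds+O(1).
\]
Since $\int_0^\infty\dim W_s\,ds=1$, we get $\varphi(e^{-tA})\ge(\tau'-\tau)t-O(1)$. This is positive at some $t$. Positivity persists for nearby $A$, and by convexity for all larger $t$. The matrices $A$ form a compact set, so $\varphi$ is positive outside a compact subset of its domain and attains its minimum at some $S$.

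For $A\succeq0$ and small $t\ge0$, the matrix $S^{1/2}(I-tA)S^{1/2}$ lies in the domain. Differentiation at $t=0$ gives $\tau'\tr A\ge\sum_i\tr(P_iA)$, where $P_i$ projects onto $S^{1/2}U_i$. The inner product $\langle S^{1/2}x,S^{1/2}y\rangle$ is therefore as required.
\end{proof}

The third tool is Trevisan's extractor with quantum side information, due to De, Portmann, Vidick and Renner. We state the special case of input length $20\ell$, conditional min-entropy $7\ell$ and output length $4\ell$.

\begin{lemma}[{\cite[Corollary 5.4, with Definitions 2.1 and 3.2]{DPVR}}]\label{lem:extractor}
For all large $\ell$ there are maps $e_y:\{0,1\}^{20\ell}\to\{0,1\}^{4\ell}$, indexed by $2^{O(\log^3\ell)}$ values of $y$, with the following property. For every $n$ and all $n\times n$ matrices $0\preceq\sigma_x\preceq2^{-7\ell}I/n$ with $\sum_x\tr\sigma_x=1$, and for uniform $y$,
\[
\E_y\sum_z\Big\|\sum_{x:\,e_y(x)=z}\sigma_x-2^{-4\ell}\sum_x\sigma_x\Big\|_{\rm tr}\le\frac1{32}.
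\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
We follow the extractor by a hash function, as is done for lossless condensers of ordinary distributions \cite{RR,CRVW}. Put
\[
L=2^\ell,\qquad d=L^{20},\qquad\Lambda=L^{11},\qquad q=2^8L^7.
\]
Since $q^3\ge d$, we can assign distinct polynomials $f_x$ of degree at most two over $\mathbb F_q$ to the $d$ indices $x\in\{0,1\}^{20\ell}$. For each $y$ and each $u\in\mathbb F_q$, partition the indices into classes according to the value of $(e_y(x),f_x(u))$. Let the rows of $H_0$ be the indicator vectors of all classes of all these partitions. Their number is at most $2^{O(\log^3\ell)}L^4q^2=L^{18+o(1)}$. For large $\ell$ this is at most $\eta d$, and $\Lambda=L\sqrt d\ge9\sqrt d$. We will prove that $H_0$ has rank distance $\Lambda$.

We first show that every family $(U_x)$ of density at most $\Lambda$ satisfies
\begin{equation}\label{eq:expand}
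\E_{y,u}\sum_{\text{classes }B}\dim\sum_{x\in B}U_x\ \ge\ \frac78R,\qquad R=\sum_x\dim U_x.
\end{equation}
By splitting at $L^7$ and using \eqref{eq:split}, it is enough to treat two cases.

\emph{Case 1: the density is at most $4L^7$.}
Choose an inner product with $S=\sum_xP_x\preceq8L^7I$. Every positive semidefinite $A$ has $\rank A\ge2\tr A-\tr A^2$. Consequently
\[
\dim\sum_{x\in B}U_x\ge\sum_{x\in B}\dim U_x-\sum_{x,x'\in B,\ x\ne x'}\tr(P_xP_{x'}).
\]
For fixed $y$, two distinct indices lie in the same class for at most two values of $u$. The expected total loss is thus at most $(2/q)\tr S^2\le R/16$. This estimate holds for each fixed $y$, and for a family on any subset of the indices.

\emph{Case 2: the density is at most $\Lambda$ and $R\ge L^7\dim E>0$.}
Choose an inner product with $S=\sum_xP_x\preceq2\Lambda I$, and put
\[
S_{y,z}=\sum_{x:\,e_y(x)=z}P_x,\qquad\varepsilon_{y,z}=\|S_{y,z}-L^{-4}S\|_{\rm tr}.
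\]
Lemma~\ref{lem:extractor} applies to $\sigma_x=P_x/R$ and gives $\E_y\sum_z\varepsilon_{y,z}\le R/32$. Split the subfamily indexed by $e_y^{-1}(z)$ at $4L^7$. Let $W$ be the resulting subspace, and let $\nu_{y,z}$ be the value of $\nu(W)$ for this subfamily. Then
\[
\nu_{y,z}\le\tr(P_WS_{y,z})\le2L^7\dim W+\varepsilon_{y,z}\le\tfrac12\nu_{y,z}+\varepsilon_{y,z}.
\]
Hence $\E_y\sum_z\nu_{y,z}\le R/16$. Each quotient family has density at most $4L^7$, so Case 1 applies to it. The left side of \eqref{eq:expand} is therefore at least $(15/16)^2R\ge7R/8$.

Now let $H_0X=0$. We prove $w(X)\ge\Lambda\rho(X)$ by induction on $\dim E+\dim F$. For each class $B$ we have $\sum_{x\in B}X_x=0$. Rank factorizations of the $X_x$ write this sum as a product of two matrices with inner dimension $\sum_{x\in B}\rank X_x$. Sylvester's inequality gives
\[
\dim\sum_{x\in B}\col X_x+\dim\sum_{x\in B}\row X_x\le\sum_{x\in B}\rank X_x.
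\]
If both $(\col X_x)$ and $(\row X_x)$ have density at most $\Lambda$, then \eqref{eq:expand} yields $\frac74w(X)\le w(X)$, so $X=0$. Otherwise, by symmetry, some $W\ne0$ satisfies $\sum_x\dim(W\cap\col X_x)>\Lambda\dim W$. The tuple $X'=X/(W,0)$ satisfies $H_0X'=0$. By induction and Lemma~\ref{lem:basic}(ii),
\[
w(X)\ge w(X')+\Lambda\dim W\ge\Lambda\big(\rho(X')+\dim W\big)\ge\Lambda\rho(X).\qedhere
\]
\end{proof}

\section*{Appendix B. Proof of Lemma~\ref{lem:linear}}
\setcounter{theorem}{0}\renewcommand{\thetheorem}{B.\arabic{theorem}}

We use the graphs obtained by Marcus, Spielman and Srivastava through repeated two-lifts of a complete bipartite graph.

\begin{lemma}[{\cite[Theorems 5.5 and 5.6 and their proofs]{MSS}}]\label{lem:graphs}
For integers $a,b\ge3$ and $j\ge0$, there is a bipartite graph with $b2^j$ left vertices of degree $a$ and $a2^j$ right vertices of degree $b$, whose biadjacency matrix has second singular value at most $\sqrt{a-1}+\sqrt{b-1}$.
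\end{lemma}

The construction is a Tanner code \cite{Tan,SS}. The counting of pairs of neighbors parallels that used for lossless expanders in \cite{CRT,Gol}, with traces of products of projections in place of counts.

Take $d$ and $H_0$ from Lemma~\ref{lem:short} with $\eta/6$ in place of $\eta$. We show that $c(\eta)=1/d$ works. If $N<d$, the matrix with no rows suffices, since $w\ge\rho$. Otherwise choose $M=d2^j$ with $N\le M<2N$, and take the graph of Lemma~\ref{lem:graphs} with $a=3$ and $b=d$. It has $M$ left vertices and $J=3M/d$ right vertices. For a tuple indexed by the left vertices, let $X|_v$ be its restriction to the neighbors of the right vertex $v$, in a fixed order. Let $H$ express the equations
\[
H_0(X|_v)=0\qquad\text{for every }v.
\]
It has at most $J\eta d/6\le\eta N$ rows. It suffices to show that $H$ has rank distance $M/d$, because deleting $M-N$ columns preserves this property.

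Let $HX=0$ and put $\sigma(X)=\sum_v\rho(X|_v)$. By the rank distance of $H_0$,
\begin{equation}\label{eq:local}
9\sqrt d\,\sigma(X)\le3w(X).
\end{equation}
We claim that
\begin{equation}\label{eq:global}
\sigma(X)\ge\tau\rho(X),\qquad\tau=\frac J{4\sqrt d}.
\end{equation}
Together these give $w(X)\ge\frac34J\rho(X)\ge(M/d)\rho(X)$, as required.

We prove \eqref{eq:global} by induction on $\dim E+\dim F$. Choose a minimum cover $(U_v,V_v)$ of each $X|_v$. Suppose that some $W\ne0$ has $\sum_v\dim(U_v\cap W)>\tau\dim W$, and let $X'=X/(W,0)$. The images of the covers show that $\sigma(X')\le\sigma(X)-\tau\dim W$. Thus \eqref{eq:global} follows from induction and Lemma~\ref{lem:basic}(ii). The same argument applies to $(V_v)$.

We may now assume that both families have density at most $\tau$, and we will show that $X=0$. By Lemma~\ref{lem:scale}, choose inner products for which the projections $P_v,Q_v$ onto $U_v,V_v$ satisfy $\sum_vP_v\preceq2\tau I$ and $\sum_vQ_v\preceq2\tau I$.

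Fix a left vertex $i$ with $r=\rank X_i>0$. For each of its three neighbors $v$, let $P'_v$ project onto $U_v\cap\col X_i$. Define $\alpha$ by $\sum_{v\sim i}\tr P'_v=\alpha r$, and define $\beta$ in the same way for the row spaces. Lemma~\ref{lem:basic}(iii) gives $\alpha+\beta\ge3$. Since $P'_v\preceq P_v$ and $\sum_{v\sim i}P'_v$ has rank at most $r$,
\[
\sum_{u,v\sim i,\ u\ne v}\tr(P_uP_v)\ge\tr\Big[\Big(\sum_{v\sim i}P'_v\Big)^2\Big]-\alpha r\ge(\alpha^2-\alpha)r.
\]
The analogous bound holds for the $Q_v$, and
\[
\alpha^2+\beta^2-\alpha-\beta\ge\tfrac12(\alpha+\beta)^2-(\alpha+\beta)\ge\tfrac32 .
\]
Let $A_{uv}$ count the common neighbors of distinct right vertices $u,v$, and put $A_{vv}=0$. Summing over $i$ gives
\begin{equation}\label{eq:pairs}
\frac32w(X)\le\sum_{u,v}A_{uv}\big(\tr(P_uP_v)+\tr(Q_uQ_v)\big).
\end{equation}

If $B$ is the $J\times M$ biadjacency matrix, then $A=BB^T-dI$. Its eigenvalue on the constant vectors is $2d$. Its other eigenvalues are at most
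\[
(\sqrt2+\sqrt{d-1})^2-d=1+\sqrt{8(d-1)}\le3\sqrt d.
\]
Since $(\tr(P_uP_v))_{u,v}$ is a Gram matrix, it follows that
\[
\sum_{u,v}A_{uv}\tr(P_uP_v)\le3\sqrt d\sum_v\tr P_v+\frac{2d}J\tr\Big[\Big(\sum_vP_v\Big)^2\Big]\le4\sqrt d\sum_v\dim U_v.
\]
The same holds for the $Q_v$. Now \eqref{eq:pairs} and \eqref{eq:local} give $\frac32w(X)\le4\sqrt d\,\sigma(X)\le\frac43w(X)$. Hence $X=0$. \qed

\section*{Appendix C. Proof of Lemma~\ref{lem:amplify}}

We adapt the distance amplification of Alon, Edmonds and Luby \cite{AEL} to covers. Put $\theta=\delta/2$ and $c=c(1/2)$, and choose an integer $D\ge3$ with $\sqrt D\ge8/(c\theta^2)$. Choose $M=D2^j$ with $2p\le M\le4Dp$. Lemma~\ref{lem:linear} gives a matrix $H$ with $M$ columns, rank distance $cM$ and a kernel of dimension at least $p$. Let $H_1$ be an $M\times p$ matrix whose columns are independent vectors in this kernel.

Given $Y$, put $X=H_1Y$. Then $HX=0$. The two tuples have the same span, so $\rho(X)=\rho(Y)$; denote this number by $\rho$. Index $X$ by the left vertices of the graph of Lemma~\ref{lem:graphs} with $a=b=D$. We first prove
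\begin{equation}\label{eq:sample}
\frac1M\sum_v\rho(X|_v)\ge(1-\theta)^2\rho.
\end{equation}

Choose minimum covers $(U_v,V_v)$ of the tuples $X|_v$. For $0<\alpha<1-\theta$ put $\beta=1-\theta-\alpha$. Split $(U_v)$ at $\alpha M$ and $(V_v)$ at $\beta M$, obtaining subspaces $W_\alpha$ and $W'_\beta$. Let $X'=X/(W_\alpha,W'_\beta)$. The images of $U_v,V_v$ cover $X'|_v$. By Lemmas~\ref{lem:split} and~\ref{lem:scale}, the quotient spaces have inner products for which the projections $P_v,Q_v$ onto these images satisfy
\[
\sum_vP_v\preceq(\alpha+\theta/4)MI,\qquad\sum_vQ_v\preceq(\beta+\theta/4)MI.
\]
Let $\Pi_i$ and $\Pi'_i$ project onto $\col X'_i$ and $\row X'_i$. Summing Lemma~\ref{lem:basic}(iii) over the edges gives
\[
Dw(X')\le\sum_{i\sim v}\big(\tr(\Pi_iP_v)+\tr(\Pi'_iQ_v)\big).
\]
The biadjacency matrix differs from the constant matrix with entries $D/M$ by at most $2\sqrt D$ in operator norm. Moreover, both $\sum_i\|\Pi_i\|_F^2$ and $\sum_v\|P_v\|_F^2$ are at most $M\rho$. Therefore
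\[
\sum_{i\sim v}\tr(\Pi_iP_v)\le D(\alpha+\theta/4)w(X')+2\sqrt D\,M\rho.
\]
Adding the corresponding bound for the rows gives
\[
w(X')\le\frac{8M\rho}{\theta\sqrt D}\le c\theta M\rho.
\]
Since $HX'=0$, we get $\rho(X')\le\theta\rho$. Lemma~\ref{lem:basic}(ii) now gives
\begin{equation}\label{eq:levels}
\dim W_\alpha+\dim W'_{1-\theta-\alpha}\ge(1-\theta)\rho.
\end{equation}

The function
\[
f(\alpha)=\max_W\Big(\frac1M\sum_v\dim(U_v\cap W)-\alpha\dim W\Big)
\]
is nonnegative, continuous and piecewise linear. Its derivative is $-\dim W_\alpha$ except at finitely many points. Hence
\[
\int_0^{1-\theta}\dim W_\alpha\,d\alpha\le f(0)=\frac1M\sum_v\dim U_v.
\]
The same holds for $W'_\beta$ and $(V_v)$. Integrating \eqref{eq:levels} over $\alpha$ proves \eqref{eq:sample}.

Finally, let $T=\lceil1/\theta\rceil$. Define $H'$ by letting $H'Y$ list the matrices $\sum_{i\sim v}a_iX_i$, for all right vertices $v$ and all $a\in\{1,\dots,T\}^D$. Then $m=MT^D\le4DT^Dp$.

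We use the Schwartz--Zippel lemma with multiplicities \cite{DKSS}: a nonzero polynomial of degree $h$ has average order of vanishing at most $h/T$ on $\{1,\dots,T\}^D$. If $h=g(X|_v)>0$, apply it to a nonzero minor of order $h$ of $\sum_{i\sim v}a_iX_i$. At a point where this matrix has rank $r$, the minor vanishes to order at least $h-r$. The average rank over the grid is therefore at least
\[
(1-\theta)g(X|_v)\ge\tfrac12(1-\theta)\rho(X|_v),
\]
and this is trivial when $h=0$. Averaging over $v$ and using \eqref{eq:sample}, we obtain
\[
\frac{w(H'Y)}m\ge\frac{(1-\theta)^3}2\,\rho(Y)\ge\Big(\frac12-\delta\Big)\rho(Y).
\]
Thus the lemma holds with $K=4DT^D$. \qed

\end{document}
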